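# How Much Predicate Invention Does Exact Learning of Full Clausal Theories Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse entailment can be made complete for full clausal theories, but completeness does not bound the cost of finding the intended theory. We determine how this cost depends on predicate invention when propositional theories are learned exactly from entailment and equivalence queries. Let the target have $n$ atoms and at most $s$ clauses, with $n^{15}\le s\le 2^n$. Let hypotheses have size at most $M\ge s^3$, with $g$ invented atoms whose values are guessed and $d$ invented atoms defined by a stratified program. The optimal number of queries is then $s^{\Theta(1+n/(2^g(d+1)\log M))}$. For targets of polynomial size in this range, polynomial cost takes $\log n-\log\log n\pm O(1)$ guessed atoms or $\Theta(n/\log n)$ defined atoms, if only one kind is used. Naming conjunctions of the original literals is not enough, however many are named: polynomial-size AND–OR–AND hypotheses need $2^{n^{\Omega(1)}}$ queries. The lower bounds are unconditional and hold for randomized learners with unlimited deduction. For function-free first-order theories of bounded arity, logarithmically many invented propositional atoms suffice for polynomial query cost.

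**Keywords:** induction, predicate invention, learning from entailment, full clausal theories, consequence finding

## 1. Introduction

Explanatory induction starts from a background theory $B$ and examples $E$, and looks for a hypothesis $H$, consistent with $B$, such that

$$B\wedge H\models E. \tag{1}$$

Inverse entailment (Muggleton, 1995) attacks this problem by deduction from $B\wedge\neg E$. CF-induction (Inoue, 2004) takes the approach from Horn programs to full clausal theories. It leaves two choices to the user, a bridge formula and a generalizer, and Inoue asks for efficient ways to make them.

Equation (1) has many solutions. To measure the work of reaching the intended one, we let a learner ask which clauses follow from a target theory, propose hypotheses, and receive counterexamples. Propositional Horn theories are learnable in polynomial time in this model (Frazier & Pitt, 1993). What does a learner need in order to handle full clausal theories at polynomial cost, if deduction is free?

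The answer depends on the invention of new predicates. In CF-induction this is one optional generalizer. It is logically unnecessary, since the target can already be written in the given vocabulary. Nevertheless, Bshouty et al. (1996) obtained a polynomial number of queries with hypotheses of depth three, and clauses can express such hypotheses by means of new atoms.

In this paper we determine how much invention is needed, and which kinds help. We distinguish *guessed atoms*, constrained only by clauses; *defined atoms*, computed by a stratified logic program; and *abbreviations*, each naming one conjunction of original literals.

1. With $g$ guessed and $d$ defined atoms, the cost is governed by the single number $2^g(d+1)$. Theorem 4.1 gives the trade-off between this number, the hypothesis size and the number of queries, up to a constant factor in the exponent. It applies to propositional targets whose bound on the number of clauses is between $n^{15}$ and $2^n$. Guessing turns out to be exponentially more economical than defining.
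2. Abbreviations cannot replace these atoms. Hypotheses of polynomial size with any number of abbreviations, and with $2^g(d+1)\le n^{1/20}$, need $2^{n^{\Omega(1)}}$ queries (Theorem 4.2).

The lower bounds are the main contribution. The upper bound comes from tuning the method of Bshouty et al. In both lower bounds, every non-Horn clause belongs to a known background theory, and only integrity constraints are unknown.

Section 2 fixes the model. Section 3 gives the learning procedure. Section 4 states the main theorems and reduces them to two constructions. Section 5 treats first-order theories, Section 6 discusses related work, and Section 7 concludes. The constructions are in the appendices.

## 2. Background

### 2.1. Hypotheses with invented atoms

Let $X$ be a set of $n$ propositional atoms. An *interpretation* assigns truth values to $X$. A *term* is a conjunction of literals over $X$. We identify a clausal theory $T$ with a CNF formula and write $Mod(T)$ for its set of models. Logarithms written $\log$ have base two.

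*Definition 2.1.* A *hypothesis* $H$ over $X$ consists of:

- a set of *guessed atoms*;
- a stratified program whose heads are *defined atoms*, and whose bodies are conjunctions of literals over $X$, the guessed atoms and the defined atoms;
- a set of *abbreviations*, each a new atom standing for one term;
- a set of clauses over $X$ and all these atoms.

An interpretation and a guess of the guessed atoms determine all remaining atoms. The program is evaluated by least fixpoints, stratum by stratum. The interpretation belongs to $Mod(H)$ if some guess makes all clauses true. The *size* of $H$ is its total number of rules, abbreviations and clauses. With $g$ guessed and $d$ defined atoms, its *capacity* is

$$R=2^g(d+1). \tag{2}$$

An ordinary clausal theory over an enlarged vocabulary is a hypothesis whose invented atoms are all guessed. Abbreviations may occur in clauses with either sign, but they do not occur in rule bodies or in other abbreviations.

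*Example 2.1.* Let $F_1,\dots,F_r$ be clausal theories over $X$. Their disjunction can be expressed in two ways.

If $r=2^g$, number the theories by the guesses of $g$ atoms. For each $C\in F_i$, use the clause "the guess is not $i$, or $C$".

If $r=d$, use the rule $q_i\leftarrow\neg C$ for each $C\in F_i$, and the single clause $\neg q_1\vee\dots\vee\neg q_d$.

Putting the description of a guess into each rule body combines the two encodings. Thus $2^g\max(d,1)$ theories can be joined, in size at most $1+\sum_i|F_i|$.

### 2.2. Learning from entailment

The *target* is a clausal theory $T$ over $X$ with at most $s$ clauses. The learner knows $n$ and $s$, and has two kinds of query (Angluin, 1988; Frazier & Pitt, 1993).

- An *entailment query* asks whether $T\models C$ for a clause $C$ over $X$.
- An *equivalence query* presents a hypothesis $H$. It is accepted if $Mod(H)=Mod(T)$. Otherwise the teacher returns a clause over $X$ that follows from exactly one of $H$ and $T$.

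The learner *succeeds* when a hypothesis is accepted. It *learns with $Q$ queries* if, for every target and every correct teacher, it succeeds within $Q$ queries with probability at least $1/2$. Its computation is unrestricted. In particular, it may compute all characteristic clauses of any theory that it knows.

Each interpretation is the only one to falsify a certain clause of length $n$. Hence entailment queries include membership queries, and a teacher can return an interpretation as a counterexample. Our lower bounds use only such counterexamples, so they also hold for learning from interpretations.

Conversely, a counterexample clause $C$ yields an interpretation on which $H$ and $T$ disagree. If $H\not\models C$, take a model of $H$ that falsifies $C$. If $T\not\models C$, then for each atom $x$ absent from $C$, one of $C\vee x$ and $C\vee\neg x$ is not entailed. At most $n$ entailment queries therefore give a model of $T$ that falsifies $C$.

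## 3. Induction with invented atoms

**Theorem 3.1.** *Let $n$ be sufficiently large, $s\ge n^{15}$ and $M\ge s^3$. Let $g,d\ge0$, let $R$ be as in (2), and put*

$$\Gamma=\frac{n}{R\log M}. \tag{3}$$

*A deterministic learner succeeds within $s^{2+13\Gamma}$ queries. Its hypotheses have size at most $M$, at most $g$ guessed atoms, at most $d$ defined atoms, and no abbreviations.*

**Proof:** Write a theory as a sequence of $s$ entries, each a non-tautological clause or a blank. There are at most $4^{ns}$ sequences. The learner keeps the set $\mathcal V$ of sequences that agree with all counterexample interpretations so far.

For an integer $u\ge1$ to be chosen, put

$$\ell=2n+2,\qquad \kappa=\lceil (n+2)/u\rceil,\qquad \varepsilon=2^{-u}/\ell .$$

A *block* is a conjunction of $\ell$ independent uniform samples from $\mathcal V$. Let $F$ be the disjunction of $\kappa$ independent blocks.

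If an interpretation satisfies more than a fraction $1-\varepsilon$ of $\mathcal V$, then $F$ rejects it with probability at most $(\ell\varepsilon)^\kappa\le2^{-n-2}$. If it satisfies at most half of $\mathcal V$, then $F$ accepts it with probability at most $\kappa2^{-\ell}\le2^{-n-2}$. So with probability at least $3/4$, $F$ makes neither error on any interpretation. The learner presents such an $F$.

Every counterexample then removes at least a fraction $\varepsilon$ of $\mathcal V$. The target is never removed, so at most $2ns/\varepsilon$ hypotheses are rejected. Including the conversion of counterexamples, there are $O(n^3s2^u)$ queries.

It remains to write $F$ as a hypothesis. Put

$$r=2^g\max(d,1),\qquad j=\left\lfloor\frac{\log M}{3\log s}\right\rfloor,\qquad u=\left\lceil\frac{n+2}{rj}\right\rceil .$$

Then $\kappa\le rj$. If $r\le\kappa$, divide the blocks into $r$ groups of at most $j$. Multiply out the disjunction of each group into at most $(\ell s)^j$ clauses, and apply Example 2.1. If $r>\kappa$, use fewer invented atoms, so that Example 2.1 offers between $\kappa$ and $2\kappa$ places. Give each block a place and put the empty clause in the others.

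In both cases the size is at most $1+2\kappa(\ell s)^j\le s^{3j}\le M$. Finally, $r\ge R/2$ and $j\ge\log M/(6\log s)$ give $u\le1+13\Gamma\log s$. The bound on queries follows. □

This procedure can be driven by deduction. Membership in $\mathcal V$ is decidable in polynomial time, and witnesses of a polynomial-time relation can be sampled uniformly in expected polynomial time with a satisfiability oracle (Bellare, Goldreich, & Petrank, 2000). A complete consequence finder is such an oracle. The learner can present the random $F$ without checking it, since each round makes the stated progress with probability at least $3/4$. Its expected time, counting an oracle call as one step, is then polynomial in $M$ and the query bound.

## 4. The necessity of invention

### 4.1. Main theorems

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $n^{15}\le s\le2^n$ and $M\ge s^3$. Allow hypotheses of size at most $M$ with at most $g$ guessed atoms, at most $d$ defined atoms and no abbreviations. With $\Gamma$ as in (3), the least number $Q$ of queries needed to learn targets with at most $s$ clauses satisfies*

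$$s^{c(1+\Gamma)}\ \le\ Q\ \le\ s^{2+13\Gamma}.$$

**Proof:** The upper bound is Theorem 3.1. The lower bound is proved in Appendix A. □

**Corollary 4.1.** *Consider hypotheses without abbreviations.*

*(a) Let $s=n^k$ for a fixed $k\ge15$. Polynomially many queries with hypotheses of polynomial size suffice if and only if $2^g(d+1)=\Omega(n/\log n)$.*

*(b) For $n^{15}\le s\le 2^n$, the least possible value of the larger of the number of queries and the hypothesis size is*

$$2^{\Theta\left(\log s+\sqrt{n\log s/R}\right)}.$$

**Proof:** For (a), polynomial size means that we may take $\log M=\Theta(\log n)$. Then $Q$ is polynomial exactly when $\Gamma$ is bounded.

For the upper bound in (b), take $\log M=3\log s+\sqrt{n\log s/R}$. Conversely, suppose that $Z$ bounds both resources. Theorem 4.1 gives $Z\ge s^c$. Applying it with $M=\max(Z,s^3)$ then gives $(\log Z)^2=\Omega(n\log s/R)$. □

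**Theorem 4.2.** *For every constant $C\ge1$ there is $\beta>0$ such that the following holds for all sufficiently large $n$. Allow hypotheses of size at most $n^C$ and capacity at most $n^{1/20}$, with no further limit on abbreviations. Then learning targets with at most $n^2$ clauses needs at least $2^{n^\beta}$ queries.*

**Proof:** See Appendix B. □

An AND–OR–AND formula is a hypothesis of capacity one, in which each bottom conjunction is abbreviated. The formula $F$ in Theorem 3.1 has the other shape of depth three, and for $u=1$ it has polynomial size.

**Corollary 4.2.** *Propositional clausal theories are learnable with polynomially many queries by OR–AND–OR hypotheses of polynomial size, but not by AND–OR–AND hypotheses of polynomial size.*

### 4.2. A teacher that conceals the target

Both lower bounds use a set of interpretations that a random short theory imitates, but that no available hypothesis defines.

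**Lemma 4.1.** *Let $\mathcal N$ be a set of interpretations and $T$ a random target. Suppose that:*

1. *$Mod(T)\subseteq\mathcal N$ with probability at least $7/8$;*
2. *each $I\in\mathcal N$ is a model of $T$ with probability at least $1-\varepsilon$;*
3. *no available hypothesis $H$ has $Mod(H)=\mathcal N$.*

*Then learning needs at least $3/(8\varepsilon)$ queries.*

**Proof:** Fix an *ideal answer* to every query. A clause is declared entailed if it holds throughout $\mathcal N$. A hypothesis receives an interpretation on which it differs from $\mathcal N$.

Suppose that $Mod(T)\subseteq\mathcal N$. Then each ideal answer is either correct outright, or correct provided that one fixed member of $\mathcal N$ is a model of $T$. That member is the counterexample, or a witness that the clause fails.

Let the teacher give the ideal answer whenever it is correct. Fix the learner's random choices. Its first $Q$ queries under ideal answers do not depend on $T$, and none is accepted. The real run coincides with this run with probability at least $7/8-Q\varepsilon$. Averaging over the learner's choices gives $1/2\le1/8+Q\varepsilon$. □

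In both constructions, a background theory $B$ forces a certain count to be either small or large. Long random integrity constraints then remove all models on one side of the gap, and rarely remove a given model on the other side. The difficult part is condition 3. The theory $B$ must enforce the gap without giving hypotheses a cheap way to tell the two sides apart.

### 4.3. What a hypothesis can observe

A *probe* is a list of terms. Its outcome on an interpretation is the position of the first true term, or "none". A set of interpretations has *depth at most $r$* over a pool of terms if at most $r$ adaptively chosen probes, built from that pool, decide membership in it.

**Lemma 4.2.** *Let $H$ have size at most $M$ and capacity $R$.*

*(a) If $H$ has no abbreviations, then $Mod(H)$ has depth at most $R$ over a pool of at most $M$ terms.*

*(b) In general, $Mod(H)$ is defined by a conjunction of at most $(M+1)^{2R}$ DNF formulas, whose terms come from one pool of at most $M+2n$ terms.*

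**Proof:** (a) For each rule, put the $X$-part of its body in the pool. For each clause, put in the negation of its $X$-part.

Fix a guess, and maintain a set $D$ of derived atoms, initially empty. Read the defined atoms outside $D$ as false. List, lowest stratum first, the rules whose heads are outside $D$ and whose invented body literals are currently true. Append the clauses whose invented literals are all currently false. Probe the corresponding terms. If a rule is returned, add its head to $D$ and repeat.

The set $D$ always lies within the intended model of the program. To see this, suppose that a rule is returned. No rule of a lower stratum can then add an atom. By induction on the strata, $D$ agrees with the intended model on all lower strata. So the body of the returned rule is true in that model.

By the same argument, $D$ is the intended model once no rule is returned. That last probe also shows whether a clause is violated. Each guess takes at most $d+1$ probes, and there are $2^g$ guesses.

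(b) Run the same procedure with the rules only. A *failure record* for a guess is a complete sequence of outcomes, together with a clause whose guessed and defined literals are then all false. There are at most $(M+1)^{d+2}$ records for each guess.

An interpretation *fits* a record if it produces those outcomes and falsifies the rest of the clause. This condition is a conjunction of literals and negated terms, where each term comes from a rule or an abbreviation.

An interpretation lies outside $Mod(H)$ exactly when it fits some record for every guess. There are at most $(M+1)^{(d+2)2^g}\le(M+1)^{2R}$ ways to choose one record per guess. Negating the condition for each choice gives the DNF formulas. □

Appendix A uses only property (a). Its bound therefore also covers decision lists, which have depth one, and clausal theories that tolerate $h$ violated clauses, which have depth at most $h+1$.

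## 5. First-order theories

Consider $p$ predicate symbols of arity at most $\alpha$, with no function symbols, constants or equality. Targets, entailment queries and counterexamples now consist of universally quantified clauses. The number of variables in a clause is not bounded in advance.

**Theorem 5.1.** *Let the target have a description of at most $s$ bits. Let $v\ge1$ bound the number of variables in the counterexamples received, and put $n=pv^\alpha+v$. A learner that does not know $v$ succeeds within $O(n^2s)$ queries. Its hypotheses are clausal theories with $O(n^2s)$ clauses and at most $\lceil\log(n+2)\rceil$ invented predicates, all of arity zero.*

**Proof:** Suppose that a model of a universal theory falsifies a clause under some assignment. Take the variables of the clause as a new domain, adding one if there are none, and give each atom its truth value under that assignment. Since there is no equality, this structure is again a model of the theory. Hence the conversion in Section 2.2 turns a counterexample into a structure with at most $v$ elements, using at most $pv^\alpha$ entailment queries.

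There are at most $2^n$ structures on the domains $\{1,\dots,v'\}$ with $v'\le v$. Run the procedure of Theorem 3.1 on them, with $u=1$ and with $\mathcal V$ initially the set of descriptions of at most $s$ bits. Join the $n+2$ blocks by guessed atoms as in Example 2.1.

In each round, use the largest number of variables seen so far in place of $v$. This number increases in at most $v$ rounds. Every other unsuccessful round removes a fraction $\Omega(1/n)$ of $\mathcal V$. Thus there are $O(ns)$ rounds. □

For fixed $\alpha$, the query cost is polynomial in $p$, $s$ and $v$, and $O(\log(2pv))$ atoms are invented. No time bound is claimed here. Propositional vocabularies are a special case, so Corollary 4.1 shows that the logarithmic dependence on $p$ is necessary when the invented predicates have arity zero.

## 6. Related work

### 6.1. Predicate invention and query learning

Muggleton and Buntine (1988) introduced new predicates by inverse resolution. Stahl (1995) studied when invention helps a language that cannot express a solution. Our targets are already short and expressible. Invention is needed for the conjectures that lead to them.

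Horn theories are learnable from interpretations as well as from entailment (Angluin, Frazier, & Pitt, 1992). Khardon (1999) treats function-free Horn theories, at a cost exponential in the number of variables per clause. Hermo and Ozaki (2016) give a positive result for a non-Horn propositional class. Existentially quantified atoms in the *target* raise a different problem, discussed by ten Cate (2026).

The closest lower bounds concern hypotheses of depth two. Angluin (1990) ruled out polynomial learning of CNF by CNF from equivalence queries alone. Hellerstein et al. (2012) gave an algorithm of cost $2^{\tilde O(\sqrt n)}$ in that model, which is essentially optimal. With membership queries, Hellerstein and Raghavan (2005) proved lower bounds for hypotheses not much larger than the target, and Arias et al. (2006) did so for renamable Horn hypotheses. Plain CNF hypotheses are the endpoint $g=d=0$ of Theorem 4.1. That theorem continues through every capacity, up to the point where learning becomes polynomial. Theorem 4.2 excludes an entire class of depth three.

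### 6.2. Sources of the techniques

Section 3 adapts the halving algorithm of Bshouty et al. (1996), including its use of a satisfiability oracle and of approximate majority in the manner of Ajtai (1983). The positive half of Corollary 4.2 is their result. Lemma 4.1 is a probabilistic form of the certificate method (Hegedűs, 1995; Hellerstein et al., 1996). Random long clauses follow Angluin's (1990) approximate fingerprints. Angluin and Kharitonov (1995) used checkable constraints to make queries uninformative, under a cryptographic assumption.

Appendix A uses modular Tseitin equations on expanders (Urquhart, 1987; Buss et al., 2001). The asymmetry between the two shapes of depth three is related to the oracle separation of Santha (1989) and to Viola's (2009) bound for approximate majority. The random restrictions and closure operation of Appendix B draw on lower bounds in proof complexity (Segerlind, Buss, & Impagliazzo, 2004; Alekhnovich, 2011). Lower bounds for approximate majority may assume a gap in the input. A learner can query any input, so here a short clausal theory has to enforce the gap while preserving the hardness.

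## 7. Conclusion and future work

For exact learning of propositional full clausal theories, unlimited deduction does not give polynomial cost with clausal hypotheses in the original vocabulary. Deduction together with about $\log n$ guessed atoms does. Stratified definitions need exponentially more atoms to do the same work, and abbreviations alone cannot do it.

These results concern exact identification. They do not restrict approximate learning, or the search for some solution of (1) for fixed examples. Our lower bounds also let the vocabulary grow. It remains open how much invention is needed over a fixed first-order vocabulary, where variables give clauses some ability to count. The optimal superpolynomial size of AND–OR–AND hypotheses is also open.

## Appendix A. Proof of Theorem 4.1

Both appendices use the following fact (Bollobás, 1988). There is a constant $0<\eta\le1$ such that, for every sufficiently large even $\nu$, some simple cubic graph $G$ on $\nu$ vertices has at least $\eta|W|$ edges leaving every set $W$ of at most $\nu/2$ vertices.

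We prove the lower bound for all hypotheses of depth at most $R$ over at most $M$ terms. By Lemma 4.2(a), this suffices. Put $K=64/\eta$.

### A.1. Bounded $\Gamma$

The subsets of $s$ distinct clauses of length $n$ give $2^s$ inequivalent targets. Let the teacher return interpretations, so that each query has at most $2^n+1$ answers. For fixed random choices, a learner succeeds within $Q$ queries on at most $(2^n+1)^Q$ targets. Hence $Q\ge(s-1)/(n+1)\ge\sqrt s$.

This proves the theorem for $\Gamma<1280K$, with $c=1/(2+2560K)$. From now on, assume $\Gamma\ge1280K$.

### A.2. The background theory

Put

$$b=\lceil\log n\rceil,\quad \nu=2\lfloor n/(14b)\rfloor,\quad N=b\nu,\quad m=\lfloor N/4\rfloor,$$
$$\Lambda=\ln(4M),\quad a=\lceil KR\Lambda\rceil .$$

For large $n$ we have $N\ge n/8$ and $a\le2KR\log M=2Kn/\Gamma\le N/16$.

Give each vertex of $G$ its own $b$ *vertex atoms*, and each edge its own $4b$ *edge atoms*. This uses $7b\nu\le n$ atoms. The others are unused. The *weight* of an interpretation is its number of false vertex atoms.

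Choose $\varphi:\{0,1\}^{4b}\to\mathbb Z_m$ that takes every value on every subcube with at least $2b$ free coordinates. Since $m\le2^b$, a random function fails this requirement with probability at most

$$3^{4b}m(1-1/m)^{2^{2b}}\le3^{4b}2^be^{-2^b}<1 .$$

Orient the edges, and let $y_f$ be the value of $\varphi$ on the atoms of edge $f$. Let $z_v$ count the false atoms at vertex $v$. Put $c_v=a$ at one vertex and $c_v=0$ at the others. The theory $B$ states, for every $v$,

$$z_v+\sum_{f\text{ leaving }v}y_f-\sum_{f\text{ entering }v}y_f\equiv c_v\pmod m. \tag{4}$$

Each equation involves $13b$ atoms. So $B$ needs at most $\nu2^{13b}\le s/2$ clauses.

Adding the equations shows that every model of $B$ has weight congruent to $a$ modulo $m$. Call a model *light* if its weight is $a$, and *heavy* otherwise. Let $\mathcal N$ be the set of heavy models.

### A.3. Probes cannot separate light from heavy

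**Lemma A.1.** *For every strategy of at most $R$ probes over at most $M$ terms, some light model and some heavy model give the same outcomes.*

**Proof:** *Step 1. Remove wide terms.* Discard contradictory terms. Choose a partial assignment $\rho_0$ by the following independent choices.

- Each vertex atom is made false with probability $a/(8N)$, true with probability $1/8$, and is otherwise left unassigned.
- The atoms of each edge are divided into $b$ fixed groups of four. In each group, one random atom receives a random value.

Unused atoms are made false.

For a term $\tau$, let $P(\tau)$ count its positive literals on vertex atoms. Let $L(\tau)$ count its negative literals on vertex atoms together with its literals on edge atoms. The probability that $\rho_0$ does not falsify $\tau$ is at most

$$\exp\left(-\frac{L(\tau)}8-\frac{aP(\tau)}{8N}\right).$$

Hence, with probability at least $1-Me^{-\Lambda}=3/4$, every surviving term of the pool has

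$$L(\tau)\le8\Lambda,\qquad P(\tau)\le8N\Lambda/a. \tag{5}$$

By Markov's inequality, $\rho_0$ makes more than $a/2$ vertex atoms false with probability at most $1/4$. It makes more than $N/2$ of them true with probability at most $1/4$. Fix a $\rho_0$ that avoids all three failures.

*Step 2. Solve equations along a tree.* Suppose that a tree in $G$ has at least $2b$ unassigned atoms on each edge, and that all atoms outside these edges are assigned. Suppose also that the weight is congruent to $a$, and that (4) holds at the vertices outside the tree.

Work from the leaves to the root. At each non-root vertex, choose the value of its parent edge to satisfy (4). The property of $\varphi$ lets us realize this value. The equation at the root then follows by summing over all vertices. We obtain a model of $B$.

In particular, $\rho_0$ extends to a model of $B$. Complete the vertex atoms to weight $a$, and use a spanning tree of $G$.

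*Step 3. Fix the outcomes.* Start with $\rho=\rho_0$ and follow the strategy. At each probe, take the first listed term that is true in some model of $B$ extending $\rho$. Report its position and add its literals to $\rho$. If there is no such term, report "none".

At the end, some model $I$ of $B$ extends $\rho$. Every model of $B$ extending $\rho$ gives the reported outcomes, since it satisfies the chosen terms and none of the skipped ones. At most $R$ terms were chosen, and each satisfies (5).

*Step 4. Extend in both ways.* Delete from $G$ every edge on which the chosen terms assigned more than $b$ further atoms. At most $8R\Lambda/b$ edges are deleted. Each remaining edge has at least $2b$ unassigned atoms.

By expansion, the components with at most $\nu/2$ vertices contain at most $16R\Lambda/(\eta b)<\nu$ vertices in total. The other vertices form one component. Choose a spanning tree of it.

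Freeze, at their values in $I$, all atoms assigned by $\rho$, all atoms of vertices outside the tree, and all atoms of edges outside the tree. The equations outside the tree then hold. The number of frozen false vertex atoms is at most

$$a/2+8R\Lambda+16R\Lambda/\eta\le a .$$

The total number of frozen vertex atoms is at most

$$(a/2+8R\Lambda+16R\Lambda/\eta)+N/2+8RN\Lambda/a\ \le\ a+N/2+N/8\ \le\ 11N/16 .$$

At least $5N/16\ge a+m$ vertex atoms remain free. We can therefore reach weight $a$, and also weight $a+m$. In each case, Step 2 gives a model of $B$ extending $\rho$. □

Thus condition 3 of Lemma 4.1 holds.

### A.4. The random target

Put $w=\lfloor N\ln s/(4a)\rfloor$. Let $T$ consist of $B$ and $\lfloor s/2\rfloor$ independent integrity constraints. Each constraint says that $w$ vertex atoms, drawn independently and uniformly, are not all true.

A light model violates a given constraint with probability $(1-a/N)^w\ge e^{-2aw/N}\ge s^{-1/2}$. So some light model satisfies $T$ with probability at most $2^n\exp(-\lfloor s/2\rfloor/\sqrt s)\le1/8$. This is condition 1.

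A heavy model has weight at least $m\ge N/5$. It violates $T$ with probability at most $\varepsilon=se^{-w/5}$. This is condition 2.

Since $w\ge\Gamma\ln s/(64K)-1$, Lemma 4.1 gives

$$Q\ \ge\ s^{\Gamma/(320K)-2}\ \ge\ s^{\Gamma/(640K)}\ \ge\ s^{c(1+\Gamma)} .$$

This completes the proof of Theorem 4.1. □

## Appendix B. Proof of Theorem 4.2

The notation of Appendix A is not retained, except for $G$ and $\eta$. Fix the constants

$$k=\lceil2C\rceil+2,\quad L=68k,\quad D=3L(k+1),\quad \delta=\frac1{20D},\quad \theta=\frac1{4(2k+D)} .$$

Let $\nu$ be the power of two with $2\nu^2\le n<8\nu^2$, and let $G$ have $\nu$ vertices. Put $q=\lceil\nu^{1-\delta}\rceil$.

### B.1. A colouring with few local repetitions

For a vertex set $W$, an edge is *inner* if both ends lie in $W$, and *boundary* if exactly one does. Given an edge colouring, the *excess* of $W$ is the number of edges meeting $W$ minus the number of colours on them.

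**Lemma B.1.** *For large $\nu$, the edges of $G$ can be coloured with $q$ colours so that:*

1. *every colour occurs on at least one and at most $3\nu^\delta$ edges;*
2. *every set of $j\le\nu^{1/4}$ vertices that induces $i$ connected components has excess at most $4i+\theta j$.*

**Proof:** Colour the edges independently and uniformly. The first property holds with probability $1-o(1)$ by the Chernoff bound.

A set in the second property is determined by one root per component and, in the order of a graph search, three bits per vertex telling which neighbours belong to it. So there are at most $\nu^i8^j$ such sets.

Expose the colours of the at most $3j$ edges meeting one of these sets. At least $h$ of them repeat an earlier colour with probability at most $2^{3j}(3j/q)^h\le8^j\nu^{-h/2}$. Hence the second property fails with probability at most

$$\sum_{i,j\ge1}\nu^{-i}\left(64\nu^{-\theta/2}\right)^j=o(1). \qquad\square$$

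Fix such a colouring. Choose an integer $l$ with $3\nu^\delta\le2^l<6\nu^\delta$, and give the edges of each colour distinct names in $\{0,1\}^l$.

### B.2. The background theory and the target

A *state* $(x,e)$ has a bit $x_v$ for each vertex and a string $e_\gamma\in\{0,1\}^l$ for each colour. An edge of colour $\gamma$ is *cut* if $e_\gamma$ is its name. So at most $q$ edges are cut. A state is *legal* if $x_u=x_v$ for every uncut edge $uv$.

A legal state is *high* if it has fewer than $\nu/2$ zeros, and *low* otherwise. By expansion, a high state has at most $q/\eta$ zeros.

We encode states as follows.

- Each vertex has $\nu$ atoms, and $x_v$ is their conjunction.
- Each colour has $\nu$ registers of $l$ atoms and a pointer of $\log\nu$ atoms. The string $e_\gamma$ is the content of the register indicated by the pointer.

This uses at most $2\nu^2\le n$ atoms.

Let $B$ express legality. For each edge $uv$, each pointer value of its colour, and each content of that register other than the edge's name, $2\nu$ clauses express $x_u=x_v$ under those conditions. Thus $B$ has $O(\nu^{3+\delta})$ clauses. Let $\mathcal N$ be the set of interpretations that encode low states.

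Put $w=\lfloor\eta\nu/(2q)\rfloor$. Let $T$ consist of $B$ and $\nu+3$ independent integrity constraints. Each constraint draws $w$ vertices independently and uniformly, and says that their atoms are not all true. For large $n$, the target has at most $n^2$ clauses.

A high state violates each constraint with probability at least $1-wq/(\eta\nu)\ge1/2$. Violation depends only on $x$. A union bound over the $2^\nu$ values of $x$ therefore gives condition 1 of Lemma 4.1. A low state violates some constraint with probability at most $\varepsilon=(\nu+3)2^{-w}$, which is condition 2.

Since $w=\Omega(\nu^\delta)$, the theorem follows with $\beta=\delta/3$ once condition 3 is proved.

Suppose, then, that an available hypothesis defines $\mathcal N$. By Lemma 4.2(b), $\mathcal N$ is defined by a conjunction of at most

$$(n^C+1)^{2n^{1/20}}<\exp(\nu^{1/8}) \tag{6}$$

DNF formulas over a pool of at most $3n^C$ terms. We shall find an interpretation that encodes a high state and satisfies all of them.

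### B.3. Restricting the terms

Make the following independent random choices. At each vertex, leave one uniformly chosen atom free and make the others true. At each colour, fix the pointer uniformly, leave the indicated register free, and fill the other registers with uniform bits. Make unused atoms false. The remaining assignments correspond exactly to the states.

A term is *active* at a vertex if it contains the negation of the free atom. It is active at a colour if it mentions the free register. Fix a term, and let $Z$ count the vertices and colours at which it is active. We claim that

$$\mathbb E\left[\mathbf 1_{\text{the term is not falsified}}\cdot(\nu/2)^Z\right]\le1. \tag{7}$$

The expectation factors over vertices and colours. At a vertex where the term has a negative literal, it survives with probability at most $1/\nu$, so the factor is at most $1/2$.

Now suppose that it mentions $j\ge1$ registers of a colour. It survives and is active there with probability at most $(j/\nu)2^{1-j}\le1/\nu$. It survives and is inactive with probability at most $1/2$. So this factor is at most one. All other factors are also at most one, which proves (7).

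A term therefore survives with $Z>k$ with probability at most $(2/\nu)^{k+1}$. Since $3n^C(2/\nu)^{k+1}<1$ for large $n$, we can fix a restriction under which no term of the pool does so.

Each surviving term is now a *narrow condition* on states. By this we mean that it demands $x_v=1$ at any number of vertices, while its demands $x_v=0$ and its demands on the strings $e_\gamma$ involve at most $k$ vertices and colours in total.

### B.4. A random high state

Choose all $e_\gamma$ independently and uniformly, and delete the cut edges. Put $x_v(e)=1$ exactly when the component of $v$ has more than $L$ vertices. The state $(x(e),e)$ is legal. There are at most $q+1$ components, so it has at most $L(q+1)<\nu/2$ zeros and is high.

**Lemma B.2.** *Suppose that a disjunction of narrow conditions holds in every low state. For large $\nu$, it fails in $(x(e),e)$ with probability at most $\exp(-\nu^{1/8})$.*

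**Proof:** Call a vertex set $W$ *closed* if every boundary edge has a colour that no other edge meeting $W$ has. To *close* a set, repeatedly take a boundary edge that violates this requirement and add its outer end. All choices below follow a fixed order.

We reveal $e$ in $t=\lfloor\nu^{1/5}\rfloor$ rounds. Between rounds we keep a closed set $W$, initially empty. Exactly the strings of the colours of its inner edges have been revealed.

*One round.* Define $e'$ to agree with $e$ on the revealed colours and to cut every boundary edge of $W$. Closedness makes these requirements compatible. Give the other strings a fixed default value.

Put $x'_v=1$ exactly when $v\in W$ and the component of $v$, after deleting the edges cut by $e'$, has more than $L$ vertices. The state $(x',e')$ is legal. We show below that $|W|<\nu^{1/4}$, so this state is low. Some condition $\tau$ of the disjunction therefore holds in it.

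Take as *seeds* the vertices where $\tau$ demands zero, and both ends of one edge of each colour that $\tau$ mentions. There are at most $2k$ seeds. Add them to $W$ and close the result, obtaining $W_1$. Put $U=W_1\setminus W$.

If $|U|>L$, the round is *wasted*. Replace $W$ by $W_1$ and reveal the strings of its inner edges.

Otherwise the round is *useful*. Each vertex of $W$ where $\tau$ demands zero lies in an $e'$-component of at most $L$ vertices. Let $S$ be the union of these components and $U$. Then $|S|\le L(k+1)$, so at most $D$ edges meet $S$. Consider the event that:

(i) $e$ agrees with $e'$ on the colours of all inner edges of $W_1$; and

(ii) $e$ cuts every boundary edge of $W_1$ that meets $S$.

Since $W_1$ is closed, the edges in (ii) have distinct colours, and none of these colours occurs in (i). Every unrevealed colour in (i) belongs to an edge meeting $U$. So the event consistently prescribes at most $D$ unrevealed strings. Given the past, its probability is at least

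$$p=2^{-lD}\ge6^{-D}\nu^{-1/20}.$$

This event makes $\tau$ true in $(x(e),e)$:

- The demands on strings hold by (i) and the choice of seeds.
- A vertex where $\tau$ demands one lies in an $e'$-component inside $W$ with more than $L$ vertices. Its uncut edges have revealed colours, so they are also uncut by $e$.
- A vertex of $U$ lies in an $e$-component contained in $U$. Indeed, edges from $U$ to $W$ are cut by $e'$, and hence by $e$ because of (i). The other edges leaving $U$ are cut by (ii). So the vertex has value zero.
- A vertex of $W$ where $\tau$ demands zero keeps its small component. Every edge leaving that component is cut by $e'$, and therefore by $e$, through (i) or (ii).

To end a useful round, add to $W_1$ the outer ends of the edges in (ii), and close the result. This is the new $W$. Reveal the strings of its inner edges. Whether the event occurred is now determined by the revealed strings.

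*Counting closure steps.* Add vertices one at a time, and consider any moment at which the current set has at most $\nu^{1/4}$ vertices. Let $\sigma$ be the number of closure steps so far.

Only seeds can start new components, so the set induces at most $2kt$ components. It has at most $(2k+D)t+\sigma$ vertices. Each closure step used a different edge whose colour is repeated among the edges meeting the set. The number of such edges is at most twice the excess. By Lemma B.1,

$$\sigma\ \le\ 2\bigl(8kt+\theta((2k+D)t+\sigma)\bigr)\ \le\ 16kt+t/2+\sigma/2 .$$

Hence $\sigma\le33kt$. The set thus has $O(\nu^{1/5})$ vertices at every such moment. For large $\nu$ it never reaches $\nu^{1/4}$ vertices, and the bound on $\sigma$ holds throughout.

A wasted round takes more than $L-2k=66k$ closure steps. So at least $t/2$ rounds are useful, whatever strings are revealed. The disjunction can fail only if the event fails in every useful round. This has probability at most

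$$(1-p)^{t/2}\le\exp\left(-\Omega(\nu^{3/20})\right)\le\exp(-\nu^{1/8}). \qquad\square$$

After the restriction of Section B.3, each of the DNF formulas is a disjunction of narrow conditions that holds in every low state. By (6), Lemma B.2 and a union bound, some high state satisfies all of them. The corresponding interpretation is accepted by the hypothesis but lies outside $\mathcal N$. This contradiction establishes condition 3 of Lemma 4.1, and proves Theorem 4.2. □

## References

Ajtai, M. (1983). $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic, 24*, 1–48.

Alekhnovich, M. (2011). Lower bounds for $k$-DNF resolution on random 3-CNFs. *Computational Complexity, 20*, 597–614.

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning, 5*, 121–150.

Angluin, D., Frazier, M., & Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning, 9*, 147–164.

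Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50*, 336–355.

Arias, M., Feigelson, A., Khardon, R., & Servedio, R. A. (2006). Polynomial certificates for propositional classes. *Information and Computation, 204*, 816–834.

Bellare, M., Goldreich, O., & Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation, 163*, 510–526.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics, 9*, 241–244.

Bshouty, N. H., Cleve, R., Gavaldà, R., Kannan, S., & Tamon, C. (1996). Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences, 52*, 421–433.

Buss, S., Grigoriev, D., Impagliazzo, R., & Pitassi, T. (2001). Linear gaps between degrees for the polynomial calculus modulo distinct primes. *Journal of Computer and System Sciences, 62*, 267–289.

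Frazier, M., & Pitt, L. (1993). Learning from entailment: An application to propositional Horn sentences. In *Proceedings of the Tenth International Conference on Machine Learning*.

Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT 1995*.

Hellerstein, L., Kletenik, D., Sellie, L., & Servedio, R. A. (2012). Tight bounds on proper equivalence query learning of DNF. In *Proceedings of COLT 2012*. arXiv:1111.1124.

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., & Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM, 43*, 840–862.

Hellerstein, L., & Raghavan, V. (2005). Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences, 70*, 435–470.

Hermo, M., & Ozaki, A. (2016). New steps on the exact learning of CNF. arXiv:1609.03054.

Inoue, K. (2004). Induction as consequence finding. *Machine Learning, 55*, 109–135.

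Khardon, R. (1999). Learning function-free Horn expressions. *Machine Learning, 37*, 241–275.

Muggleton, S. (1995). Inverse entailment and Progol. *New Generation Computing, 13*, 245–286.

Muggleton, S., & Buntine, W. (1988). Machine invention of first-order predicates by inverting resolution. In *Proceedings of the Fifth International Conference on Machine Learning*.

Santha, M. (1989). Relativized Arthur–Merlin versus Merlin–Arthur games. *Information and Computation, 80*, 44–49.

Segerlind, N., Buss, S., & Impagliazzo, R. (2004). A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. *SIAM Journal on Computing, 33*, 1171–1200.

Stahl, I. (1995). The appropriateness of predicate invention as bias shift operation in ILP. *Machine Learning, 20*, 95–117.

ten Cate, B. (2026). Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961.

Urquhart, A. (1987). Hard examples for resolution. *Journal of the ACM, 34*, 209–219.

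Viola, E. (2009). On approximate majority and probabilistic time. *Computational Complexity, 18*, 337–375.
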